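# THE SHARP ORDER OF CALMNESS FOR SMOOTH REFORMULATIONS OF PROGRAMS WITH SECOND-ORDER CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mathematical program with second-order cone complementarity constraints (SOCMPCC) can be written in many ways as a smooth program with a convex cone constraint. We ask whether one of these reformulations is Clarke calm at every nondegenerate local minimizer of every problem with $C^{1,1}$ data, as happens for scalar complementarity constraints. We consider reformulations that describe the complementarity set, without auxiliary variables, by finitely many equations, inequalities, and symmetric cone constraints. If these constraints are $C^{1,1}$ and some cone has dimension at least 3, the answer is negative, and the best Hölder order of calmness is exactly $4/5$. The Jordan product reformulation attains this order, although its error bound exponent is only $1/2$. The same statements hold for every nonpolyhedral symmetric cone, including the semidefinite cone. For nonpolyhedral products of second-order cones and $1/2\le\alpha\le1$, the best order among $C^{1,\alpha}$ reformulations is $4/(3+2\alpha)$.

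**Key words.** second-order cone complementarity constraints, symmetric cones, Clarke calmness, exact penalty, Jordan product

## 1. Introduction

We study the problem

$$\text{(P)}\qquad \min\ f(z)\quad\text{s.t.}\quad h(z)=0,\quad g(z)\le 0,\quad \mathcal K\ni G(z)\perp H(z)\in\mathcal K,$$

where $z\in\mathbb R^n$ and $\mathcal K$ is a symmetric cone in a Euclidean space $V$. Throughout, $f,g,h,G,H$ are $C^{1,1}$, that is, they have locally Lipschitz derivatives. Our main interest is the SOCMPCC, in which $\mathcal K$ is a product of second-order cones of dimensions $m_1,\dots,m_J$. When all $m_i=1$, it is the usual mathematical program with complementarity constraints (MPCC). The semidefinite case was studied in [4].

Ye and Zhou [14] turn the SOCMPCC into a conic program by describing the complementarity set $\Omega:=\{(x,y)\mid\mathcal K\ni x\perp y\in\mathcal K\}$ as

$$\text{(K)}\qquad x\in\mathcal K,\quad y\in\mathcal K,\quad\langle x,y\rangle\le0 .$$

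They show that Robinson's constraint qualification then fails at all feasible points, and they derive the classical Karush–Kuhn–Tucker (KKT) condition by assuming Clarke calmness. They also find that this KKT condition can be strictly stronger than strong (S-) stationarity once some $m_i\ge3$. Zhu, Zhang, Zhou, and Yang [16] recover S-stationarity as a classical KKT condition by using the Jordan product:

$$\text{(J)}\qquad x\in\mathcal K,\quad y\in\mathcal K,\quad x\circ y=0 .$$

The multiplier rule can therefore be repaired by changing the description of $\Omega$. It is natural to ask whether calmness can be repaired too. *Is there a smooth conic description of $\Omega$ that makes (P) calm at every nondegenerate local minimizer? If not, what is the best Hölder order of calmness?* Calmness is equivalent to exactness of the penalty function [3], and its order controls the error of relaxation and penalty schemes. For recent augmented Lagrangian methods for (P), see [7, 9].

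The usual way to prove calmness is through an error bound. This gives penalties with exponent $1/2$, as in [10] for equilibrium constraints. It can give no more for (K) or (J), since at $x=y=te$, with $e$ the Jordan unit, the distance to $\Omega$ has order $t$ and the residuals have order $t^2$. The linear error bounds of [15] use nonsmooth residuals. For MPCCs, the product penalty is exact under second-order conditions [1, 12]. Exactness can also come from the structure of the objective. This idea goes back to concave penalties for zero-one programs [11], and results for multi-affine objectives and for rank minimization are given in [8] and [13]. For general problems over nonpolyhedral cones we know of no order above $1/2$ without a growth assumption, and of no bound that applies to all smooth descriptions.

Our contributions are the following.

- For every symmetric cone, the reformulation (J) is calm of order $4/5$ at every nondegenerate local minimizer. Neither strict complementarity nor a second-order condition is needed.
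- For every nonpolyhedral symmetric cone there is a problem, with a quartic objective and linearly independent constraint gradients, on which no $C^{1,1}$ semidefinite description has a higher order. The same holds for $C^3$ descriptions by $C^3$-cone reducible sets. Auxiliary variables are not allowed in either case.
- For an SOCMPCC with some $m_i\ge3$ and for $\alpha\in[1/2,1]$, the best order among $C^{1,\alpha}$ semidefinite descriptions is $4/(3+2\alpha)$. In particular an explicit $C^{1,1/2}$ description is Clarke calm at all nondegenerate local minimizers.
- For an SOCMPCC, quadratic growth at a nondegenerate local minimizer makes (J) Clarke calm there.

Section 2 collects background material. Section 3 proves the inequality behind the exponent $4/5$, and section 4 turns it into calmness. Section 5 shows that the orders cannot be improved. Section 6 compares the reformulations and gives sharp rates for two approximation schemes.

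We write $d_C$ for the distance to a set $C$ and $g_+$ for the positive part of $g$. We put $F:=(G,H)$. Pairs are written $p=(x,y)$, with $\|p\|^2=\|x\|^2+\|y\|^2$.

## 2. Preliminaries

### 2.1. Background on symmetric cones

We regard $\mathcal K$ as the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ with rank $r$, unit $e$, and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. For a second-order cone of dimension at least 2,
$$x\circ y=(x^Ty,\ x_1y_2+y_1x_2),$$
the rank is 2, and $\langle x,y\rangle=2x^Ty$. For $\mathbb R_+$ the rank is 1. The cone $\mathcal K$ is polyhedral exactly when $V$ is a product of copies of $\mathbb R$. We write $x\preceq y$ if $y-x\in\mathcal K$.

Put $L(v)x:=v\circ x$ and $P(v):=2L(v)^2-L(v^2)$. We use the following facts from [5, Chapters II–IV] and [6, Proposition 6].

(F1) Each $y\in V$ can be written $y=\sum_{j=1}^rt_jd_j$, where the $d_j$ form a Jordan frame of primitive idempotents. These have trace 1 and norm 1. Moreover, $y\in\mathcal K$ if and only if all eigenvalues $t_j$ are nonnegative.

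(F2) The operators $L(v)$ and $P(v)$ are self-adjoint, and $P(v)\mathcal K\subset\mathcal K$. If $v$ is invertible, then $P(v)$ is invertible and $P(v)\mathcal K=\mathcal K$.

(F3) Let $c$ be a primitive idempotent. Then $V$ is the orthogonal sum of the eigenspaces $V_1=\mathbb Rc$, $V_{1/2}$, and $V_0$ of $L(c)$. Denote the projections onto them by $E_1,E_{1/2},E_0$. The space $V_0$ is a subalgebra of rank $r-1$, with cone $\mathcal K\cap V_0$ and the same trace. The trace vanishes on $V_{1/2}$. We have $V_1\circ V_0=\{0\}$ and $(V_1+V_0)\circ V_{1/2}\subset V_{1/2}$. Also $E_0=P(e-c)$, and for $\kappa>0$,
$$\kappa^{-1}E_1+E_{1/2}+\kappa E_0=P\big(\kappa^{-1/2}c+\kappa^{1/2}(e-c)\big).$$

(F4) For $x,y\in\mathcal K$, we have $\langle x,y\rangle=0$ if and only if $x\circ y=0$. In that case $x$ and $y$ share a Jordan frame.

Define $\sigma(p):=\langle x^2,y^2\rangle^{1/2}$. For $y\in\mathcal K$, (F2) gives $0\le\langle P(x)y,y\rangle=2\|x\circ y\|^2-\sigma(p)^2$. Hence
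$$\sigma(p)\le\sqrt2\,\|x\circ y\|\qquad\text{for }p\in\mathcal K\times\mathcal K.\tag{1}$$

### 2.2. Background on reformulations and calmness

**Definition 2.1.** A *description* of $\Omega$ is a pair $(\Phi,D)$, where $D$ is a closed convex subset of a Euclidean space, $\Phi$ is a continuous map on $V\times V$, and $\Omega=\Phi^{-1}(D)$. The associated *reformulation* of (P) uses the constraint $\Phi(F(z))\in D$. The description is *semidefinite* if $D$ is a cone of positive semidefinite matrices.

An equation is a pair of inequalities, and the smallest eigenvalues of $v$ and $L(v)$ agree. Thus any finite list of equations, inequalities, and symmetric cone constraints can be assembled into one block diagonal matrix inequality. This preserves smoothness and changes the residual by a bounded factor. We accordingly count such lists, in particular (K) and (J), as semidefinite descriptions.

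**Definition 2.2.** Let $0<\gamma\le1$. A reformulation is *calm of order $\gamma$* at a feasible point $z^*$ if there is $\mu>0$ such that, for all $z$ near $z^*$,
$$f(z)-f(z^*)+\mu\Big(\|h(z)\|+\|g(z)_+\|+d_D(\Phi(F(z)))\Big)^\gamma\ge0 .$$

The bracket is comparable to the smallest perturbation of the constraints that makes $z$ feasible. So order 1 is Clarke calmness, and for (K) it is the condition in [14, Definition 3.3].

**Definition 2.3.** Let $I$ be the set of active inequalities at a feasible point $z^*$. We call $z^*$ *nondegenerate* if the system
$$\nabla h(z^*)\lambda^h+\nabla g_I(z^*)\lambda^g+\nabla G(z^*)\lambda^G+\nabla H(z^*)\lambda^H=0,\qquad G(z^*)\circ\lambda^G=H(z^*)\circ\lambda^H$$
has only the zero solution.

The linear independence condition SOCMPCC-LICQ of [14, Definition 4.3] implies nondegeneracy. Indeed, the second equation forces $\lambda_i^G=0$ when $G_i(z^*)$ is an interior point of its cone, and likewise for $H_i$.

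We say that a description *guarantees order $\gamma$* if, for every problem (P) over the given cone, its reformulation is calm of order $\gamma$ at every nondegenerate local minimizer.

## 3. An inequality for the complementarity set

We first treat the objectives $\|a-p\|^2$. For $a,p\in V\times V$ put
$$\Delta(a,p):=d_\Omega(a)^2-\|a-p\|^2,\qquad\Gamma(p):=\max_{\|a\|\le1}\Delta(a,p).$$
Thus $\Delta(a,p)$ is the amount by which $p$ improves on the best point of $\Omega$. Taking $a=p$ shows that $\Gamma(p)\ge0$ when $\|p\|\le1$.

If $V$ is a product of algebras $V_i$, then $\Delta$ is the sum of the corresponding functions $\Delta_i$. Consequently $\Gamma(p)\le\sum_i\Gamma_i(p_i)$.

Let $\beta(a):=\max\{\langle a,q\rangle\mid q\in\Omega,\ \|q\|\le1\}$. Since $\Omega$ is a closed cone, $d_\Omega(a)^2=\|a\|^2-\beta(a)^2$. Therefore
$$\Delta(a,p)=2\langle a,p\rangle-\|p\|^2-\beta(a)^2.\tag{2}$$

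**Proposition 3.1.** *Let $p\in\mathcal K\times\mathcal K$ and $a\in V\times V$. Then $\Delta(a,p)\le2\|x\|\|y\|$. If $\beta(a)\ge2(\|x\|+\|y\|)$, then $\Delta(a,p)\le0$.*

*Proof.* Both $(x,0)$ and $(0,y)$ lie in $\Omega$, so $\langle a,p\rangle\le\beta(a)(\|x\|+\|y\|)$. By (2),
$$\Delta(a,p)\le2\|x\|\|y\|-\big(\beta(a)-\|x\|-\|y\|\big)^2 .$$
Both assertions follow. □

The next result splits off the largest eigenvalue without increasing $\sigma$.

**Proposition 3.2.** *Let $p\in\mathcal K\times\mathcal K$ with $0<\|p\|\le1$, and let $s$ be the largest of all eigenvalues of $x$ and $y$. There are a subalgebra $V_0$ of rank $r-1$ and a pair $p_0\in(\mathcal K\cap V_0)^2$ such that*
$$\|p_0\|\le\|p\|,\qquad\sigma(p_0)\le\sigma(p),\qquad\Gamma(p)\le\Gamma_0(p_0)+26\,r\,\frac{\sigma(p)}{\sqrt s},$$
*where $\Gamma_0$ is the function $\Gamma$ of $V_0$.*

*Proof.* By symmetry we may assume that $s$ is an eigenvalue of $x$. Write $x=sc+x_0$, where $c$ is a primitive idempotent and $x_0\in\mathcal K\cap V_0$, in the notation of (F3). Note that $s\le1$.

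*Step 1: a decomposition of $y$.* Write $y=\sum_jt_jd_j$ as in (F1), and put $\theta_j:=\langle c,d_j\rangle^{1/2}\in[0,1]$. Since $x^2\succeq s^2c$, we have $\sigma(p)^2\ge s^2\sum_jt_j^2\theta_j^2$. Hence
$$T:=\sum_jt_j\theta_j\le\sqrt r\,\sigma(p)/s.\tag{3}$$
Let $\kappa_j:=\theta_j/(\theta_j+\sqrt s)$. If $\theta_j>0$, put
$$b_j:=(\kappa_j^{-1}E_1+E_{1/2}+\kappa_jE_0)d_j .$$
This element lies in $\mathcal K$ by (F2) and (F3). If $\theta_j=0$, then $d_j\in V_0$ by (F4), and we put $b_j:=0$. Since $E_1d_j=\theta_j^2c$, in both cases
$$d_j=(1-\kappa_j)E_0d_j+b_j-\sqrt s\,\theta_jc,\qquad\operatorname{tr}b_j\le\theta_j^2+\sqrt s\,\theta_j+\kappa_j\le\frac{3\theta_j}{\sqrt s}.$$
Set $\tilde y:=\sum_j(1-\kappa_j)t_jd_j$, $y_0:=E_0\tilde y$, and $b:=\sum_jt_jb_j$. Then $y_0\in\mathcal K\cap V_0$, $b\in\mathcal K$, and
$$y=y_0+b-\sqrt s\,Tc,\qquad\|b\|\le\operatorname{tr}b\le3T/\sqrt s.\tag{4}$$

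*Step 2: the reduced pair.* Let $p_0:=(x_0,y_0)$. We have $\|y_0\|\le\|\tilde y\|\le\|y\|$, and so $\|p_0\|\le\|p\|$. The multiplication rules in (F3) give
$$\langle x_0^2,\tilde y^2\rangle=\langle x_0^2,y_0^2\rangle+\langle x_0^2,(E_{1/2}\tilde y)^2\rangle\ge\sigma(p_0)^2 .$$
Since $x_0^2\preceq x^2$ and $\tilde y^2\preceq y^2$, it follows that $\sigma(p_0)\le\sigma(p)$.

*Step 3: the estimate.* Let $\|a\|\le1$. We have $\|x\|,\|y\|\le\sqrt r\,s$. If $\beta(a)\ge4\sqrt r\,s$, then $\Delta(a,p)\le0$ by Proposition 3.1, and the required bound holds. So suppose $\beta(a)<4\sqrt r\,s$.

Put $p_1:=(sc,0)+p_0=(x,y_0)$. Let $\Omega_0$ be the complementarity set of $V_0$, and let $a_0$ be the projection of $a$ onto $V_0\times V_0$. For $q\in\Omega_0$ we have $(sc,0)+q\in\Omega$. Hence
$$\Delta(a,p_1)\le\|a-(sc,0)-q\|^2-\|a-p_1\|^2=\|a_0-q\|^2-\|a_0-p_0\|^2 .$$
Minimizing over $q$ gives $\Delta(a,p_1)\le\Gamma_0(p_0)$.

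Finally we use (2), (4), the inequality $\|p_1\|\le\|p\|$, and the fact that $(0,b)\in\Omega$:
$$\Delta(a,p)-\Delta(a,p_1)\le2\langle a,p-p_1\rangle\le2\beta(a)\|b\|+2\sqrt s\,T\le(24\sqrt r+2)\sqrt s\,T .$$
By (3), the right side is at most $26\,r\,\sigma(p)/\sqrt s$. □

**Theorem 3.3.** *Let $p\in\mathcal K\times\mathcal K$ with $\|p\|\le1$.*

(a) *We have $\Gamma(p)\le35\,r^2\,\|x\circ y\|^{4/5}$.*

(b) *If $r\le2$, $p\ne0$, and $\alpha\in[1/2,1]$, then*
$$\Gamma(p)\le108\left(\frac{\|x\circ y\|}{\|p\|^{1-\alpha}}\right)^{4/(3+2\alpha)} .$$

*Proof.* (a) By (1), it suffices to prove $\Gamma(p)\le26r^2\sigma^{4/5}$, where $\sigma=\sigma(p)$. We use induction on $r$, the case $V=\{0\}$ being trivial. Let $s$ be the largest eigenvalue of $x$ and $y$. If $s\le\sigma^{2/5}$, then Proposition 3.1 gives
$$\Gamma(p)\le2rs^2\le2r\sigma^{4/5}.$$
If $s>\sigma^{2/5}$, then $\sigma/\sqrt s\le\sigma^{4/5}$, and Proposition 3.2 gives
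$$\Gamma(p)\le\big(26(r-1)^2+26r\big)\sigma^{4/5}\le26r^2\sigma^{4/5}.$$

(b) Now $V_0$ has rank at most 1, so Proposition 3.1 gives $\Gamma_0(p_0)\le2\sigma(p_0)$. By Proposition 3.2, $\Gamma(p)\le54\sigma/\sqrt s$. Using (1) and $\|p\|\le2s$, we obtain
$$\Gamma(p)\le108\,\|x\circ y\|\,\|p\|^{-1/2}.$$
Proposition 3.1 also gives $\Gamma(p)\le\|p\|^2$. Take the geometric mean of these two bounds with weights $\gamma=4/(3+2\alpha)$ and $1-\gamma$. The resulting exponent of $\|p\|$ is $2-5\gamma/2=-(1-\alpha)\gamma$, as required. □

## 4. Calmness at nondegenerate minimizers

We now reduce a general problem to the objectives of section 3. Automorphisms of $\mathcal K$ supply the extra variables that turn nondegeneracy into surjectivity of the constraint derivative.

**Proposition 4.1.** *Let $z^*$ be a nondegenerate local minimizer of (P). There are $M>0$, a neighborhood $U$ of $z^*$, and a bounded Lipschitz map $a:U\to V\times V$ such that*
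$$f(z)-f(z^*)+M\Big(\|h(z)\|+\|g(z)_+\|+\Delta(a(z),F(z))\Big)\ge0\qquad\text{for }z\in U.\tag{5}$$

*Proof.* For $v\in V$ near $0$, define
$$\tilde F(z,v):=\big(P(e+v)G(z),\ P(e+v)^{-1}H(z)\big).$$
By (F2), $\tilde F(z,v)\in\Omega$ if and only if $F(z)\in\Omega$. Since $P(e+v)=\mathrm{Id}+2L(v)+P(v)$, the derivative of $\tilde F$ with respect to $v$ at $(z^*,0)$ is
$$v\mapsto2\big(v\circ G(z^*),\ -v\circ H(z^*)\big).$$
Nondegeneracy thus says that the adjoint of the derivative of $(h,g_I,\tilde F)$ at $(z^*,0)$ is injective. So this derivative is onto.

Append affine coordinates $\omega$, vanishing at $(z^*,0)$, so that
$$(z,v)\mapsto(\omega,\eta,\zeta,q):=\big(\omega,\ h(z),\ g_I(z),\ \tilde F(z,v)\big)$$
is a local diffeomorphism. It is $C^{1,1}$, and so is its inverse. Let $\phi$ be the function $f(z)-f(z^*)$ in these coordinates. We consider it on a product of small balls, the last one having center $F(z^*)$ and radius $2\rho$. There $\phi\ge0$ whenever $\eta=0$, $\zeta\le0$, and $q\in\Omega$. Let $\Lambda>0$ bound $|\phi|$, $\|\nabla\phi\|$, and the Lipschitz constant of $\nabla\phi$.

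Take $z$ near $z^*$, so that $p:=F(z)$ is within $\rho$ of $F(z^*)$. The coordinates of $(z,0)$ are $(\omega,h(z),g_I(z),p)$. Put $\varphi(q):=\phi(\omega,0,\min\{g_I(z),0\},q)$. Then
$$f(z)-f(z^*)\ge\varphi(p)-\Lambda\big(\|h(z)\|+\|g(z)_+\|\big).\tag{6}$$
With $M:=\Lambda(1+\rho^{-1}+\rho^{-2})$, we claim that
$$\varphi(p)+\langle\nabla\varphi(p),q-p\rangle+M\|q-p\|^2\ge0\qquad\text{for all }q\in\Omega .$$
If $\|q-p\|\le\rho$, the left side is at least $\varphi(q)\ge0$. Otherwise the claim follows from $M\|q-p\|^2\ge\Lambda+\Lambda\|q-p\|$.

Put $a(z):=p-\nabla\varphi(p)/(2M)$, which is bounded and Lipschitz in $z$. The claim then reads
$$\varphi(p)+M\big(\|a(z)-q\|^2-\|a(z)-p\|^2\big)\ge0 .$$
Minimizing over $q\in\Omega$ and using (6) proves (5). □

Suppose that $\mathcal K$ is a product of second-order cones and $\alpha\in[1/2,1]$. We introduce the description
$$(\mathrm J_\alpha)\qquad x\in\mathcal K,\quad y\in\mathcal K,\quad\frac{x_i\circ y_i}{\|(x_i,y_i)\|^{1-\alpha}}=0,\quad i=1,\dots,J,$$
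where the quotient is taken to be $0$ at the origin. The quotient is smooth away from the origin and positively homogeneous of degree $1+\alpha$. Hence it is $C^{1,\alpha}$.

**Theorem 4.2.** *Let $z^*$ be a nondegenerate local minimizer of (P).*

(a) *The reformulation (J) is calm of order $4/5$ at $z^*$.*

(b) *If $\mathcal K$ is a product of second-order cones and $\alpha\in[1/2,1]$, then $(\mathrm J_\alpha)$ is calm of order $4/(3+2\alpha)$ at $z^*$.*

(c) *The reformulation (K) is calm of order $1/2$ at $z^*$, and of order 1 if $\mathcal K$ is polyhedral.*

Part (c) is elementary and is included for comparison.

*Proof.* Shrink $U$ and choose $R>0$ with $\|a(z)\|,\|F(z)\|\le R$ on $U$. Let $\bar p(z)$ be the projection of $F(z)$ onto $\mathcal K\times\mathcal K$, so that $\|\bar p(z)\|\le R$. From the definition and homogeneity of $\Delta$,
$$\begin{aligned}\Delta(a(z),F(z))&\le\Delta(a(z),\bar p(z))+4R\,d_{\mathcal K\times\mathcal K}(F(z)),\\ \Delta(a(z),\bar p(z))&\le R^2\,\Gamma(\bar p(z)/R).\end{aligned}\tag{7}$$
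For (a), we bound $\Gamma$ by Theorem 3.3(a). For (b), we apply Theorem 3.3(b) to each factor.

For (c), let $p\in\mathcal K\times\mathcal K$ with $\|p\|\le1$. If $\mathcal K$ is polyhedral, Proposition 3.1 applied to each factor gives $\Gamma(p)\le2\langle x,y\rangle$. In general, write $x-y=v_+-v_-$ with $(v_+,v_-)\in\Omega$. Then $x-v_+=y-v_-$, and so
$$d_\Omega(p)^2\le2\langle x-v_+,y-v_-\rangle\le2\langle x,y\rangle .$$
A nearest point to $p$ in the cone $\Omega$ has norm at most 1. Hence $\Gamma(p)\le4d_\Omega(p)\le4\sqrt2\,\langle x,y\rangle^{1/2}$.

In each case $\Gamma(\bar p(z)/R)$ is at most a constant times the stated power of the residual of the description at $\bar p(z)$. This residual is Lipschitz on bounded sets. We may therefore replace $\bar p(z)$ by $F(z)$ at the cost of a multiple of $d_{\mathcal K\times\mathcal K}(F(z))$. All residuals are bounded near $z^*$, so the linear terms in (5) and (7) are dominated by the stated power. □

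For an SOCMPCC, (J) can lose calmness at a nondegenerate local minimizer only if quadratic growth fails there. The following is a counterpart of the MPCC results in [1, 12].

**Theorem 4.3.** *Let $\mathcal K$ be a product of second-order cones and let $z^*$ be a nondegenerate feasible point. Suppose that, for some $\nu>0$, we have $f(z)\ge f(z^*)+\nu\|z-z^*\|^2$ for all feasible $z$ near $z^*$. Then (J) is Clarke calm at $z^*$.*

*Proof.* Apply Proposition 4.1 to the objective $f-\nu\|\cdot-z^*\|^2$. By (7), it suffices to show that for each factor $i$ and each $\epsilon>0$ there is $C$ with
$$\Delta_i(a_i(z),\bar p_i(z))\le\epsilon\|z-z^*\|^2+C\|\bar x_i(z)\circ\bar y_i(z)\|\qquad\text{near }z^*.\tag{8}$$
If $F_i(z^*)\ne0$, this follows from Theorem 3.3(b) with $\alpha=1/2$.

Let $F_i(z^*)=0$ and put $a^*:=a_i(z^*)$. At $z^*$, inequality (5) gives $\Delta\ge0$, while each $\Delta_j$ is nonpositive. Hence $\Delta_i(a^*,0)=0$. By (2), $\langle a^*,\cdot\rangle\le0$ on $\Omega_i$, and thus on $\mathcal K_i\times\mathcal K_i=\Omega_i+\Omega_i$.

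Suppose (8) fails. Then there are $z_k\to z^*$, with $\tau_k:=\|z_k-z^*\|>0$, such that $a_k:=a_i(z_k)$ and $p_k=(x_k,y_k):=\bar p_i(z_k)$ satisfy
$$\Delta_i(a_k,p_k)>\epsilon\tau_k^2+k\|x_k\circ y_k\| .$$
Both $p_k$ and $a_k-a^*$ are $O(\tau_k)$. By Proposition 3.1, the left side is $O(\tau_k^2)$. So, along a subsequence, $p_k/\tau_k\to q\in\Omega_i$. By (2), $\langle a_k,p_k\rangle>0$, and hence $\langle a^*,q\rangle=0$. Therefore
$$\Delta_i(a_k,p_k)\le\|a_k-\tau_kq\|^2-\|a_k-p_k\|^2=2\langle a^*,p_k\rangle+o(\tau_k^2)\le o(\tau_k^2),$$
which is a contradiction. □

## 5. Failure of calmness for smooth reformulations

In this section $\mathcal K$ is not polyhedral, so $V$ has a simple factor of rank at least 2. By [5, Chapter IV], there are orthogonal primitive idempotents $c_1,c_2$ and an element $c_{12}$ such that
$$c_1\circ c_{12}=c_2\circ c_{12}=\tfrac12c_{12},\qquad c_{12}^2=c_1+c_2,\qquad\operatorname{tr}c_{12}=0 .$$
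For the 3-dimensional second-order cone, take $c_1=(\frac12,\frac12,0)$, $c_2=(\frac12,-\frac12,0)$, and $c_{12}=(0,0,1)$.

For $w\in\mathbb R$, put
$$u_w:=c_1+wc_{12}+w^2c_2,\qquad q_w:=(u_w,c_2).$$
Then $u_w^2=(1+w^2)u_w$ and $\operatorname{tr}u_w=1+w^2$. So $u_w$ is $1+w^2$ times a primitive idempotent. Moreover,
$$q_0\in\Omega,\qquad\|q_w-q_0\|=O(|w|),\qquad2q_w+2w^2(c_2,0)-q_0=q_{2w}\in\mathcal K\times\mathcal K.\tag{9}$$

*Example 1 (K-stationary but not calm).* Let $z=(x,y,w)\in V\times V\times\mathbb R$, $G(z)=x$, and $H(z)=y$, with no other constraints. Define
$$\ell_w(x,y):=\big\langle(1+w^2)e-u_w,\ x\big\rangle+(1+w^2)\langle e-c_2,\ y\rangle,$$
$$f(z):=\ell_w(x,y)+(\operatorname{tr}x-w^2)^2+(\operatorname{tr}y-w^2)^2-\tfrac14w^4 .$$
The derivative of $F$ is onto, so every feasible point is nondegenerate. We show that the origin is the unique global minimizer.

First let $(x,y)\in\Omega$ with $\operatorname{tr}x=\operatorname{tr}y=1$. By (F4), there is an idempotent $\pi$ with $x\preceq\pi$ and $y\preceq e-\pi$. Hence
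$$\ell_w(x,y)\ge(1+w^2)-\langle c_1-c_2+wc_{12},\ \pi\rangle .$$
The element $c_1-c_2+wc_{12}$ has trace 0 and square $(1+w^2)(c_1+c_2)$. Its nonzero eigenvalues are therefore $\pm\sqrt{1+w^2}$, each occurring once. It follows that
$$\ell_w(x,y)\ge(1+w^2)-\sqrt{1+w^2}\ge w^2/2 .$$

Both terms of $\ell_w$ are linear and nonnegative on $\mathcal K$. So for any $(x,y)\in\Omega$ we have $\ell_w(x,y)\ge\tau w^2/2$, where $\tau:=\min\{\operatorname{tr}x,\operatorname{tr}y\}$. At feasible points this gives
$$f(z)\ge\tfrac12\tau w^2+(\tau-w^2)^2-\tfrac14w^4=\big(\tau-\tfrac34w^2\big)^2+\tfrac3{16}w^4 .$$
If $w=0$, we also have $f(z)\ge(\operatorname{tr}x)^2+(\operatorname{tr}y)^2$. Thus $f>0=f(0)$ at all other feasible points.

Now consider the curve $z_w:=(w^2q_w,w)$, which is infeasible for $w\ne0$. Since $\ell_w(q_w)=0$,
$$f(z_w)=-\tfrac14w^4+w^8,\qquad G(z_w)\circ H(z_w)=\tfrac12w^5c_{12}+w^6c_2.\tag{10}$$
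Hence (J) is not calm at the origin of any order above $4/5$.

Note that $\nabla f(0)=(e-c_1,e-c_2,0)$, so the classical KKT condition for (K) holds at the origin. For second-order cones the origin is thus K-stationary in the sense of [14]. It also satisfies SOCMPCC-LICQ. Nevertheless (K) is not Clarke calm there, because $\langle G(z_w),H(z_w)\rangle=w^6$.

We next show that no other smooth description does better on this example. Following [2, Definition 3.135], a closed convex set $D$ is *$C^3$-cone reducible* at $\bar d\in D$ if it coincides near $\bar d$ with $\Xi^{-1}(\mathcal C)$. Here $\mathcal C$ is a closed convex cone, and $\Xi$ is a $C^3$ map with $\Xi(\bar d)=0$ and surjective derivative at $\bar d$. Every closed convex cone has this property at its vertex.

**Theorem 5.1.** *Let $\mathcal K$ be nonpolyhedral and let $(\Phi,D)$ be a description of $\Omega$. Consider the associated reformulation of Example 1 at the origin.*

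(a) *If the description is semidefinite and $\Phi$ is $C^{1,\alpha}$ near $0$, with $\alpha\in[1/2,1]$, then it is not calm of any order above $4/(3+2\alpha)$.*

(b) *If $\Phi$ is $C^3$ near $0$ and $D$ is $C^3$-cone reducible at $\Phi(0)$, then it is not calm of any order above $4/5$.*

*Proof.* By (10), it suffices to show that, as $w\downarrow0$, the distance $d_D(\Phi(w^2q_w))$ is $O(w^{3+2\alpha})$ in case (a) and $O(w^5)$ in case (b). Below, $C$ denotes constants independent of $w$.

(a) We first reduce to the case $\Phi(0)=0$. Choose an orthonormal basis in which $\Phi(0)$ is block diagonal, with a positive definite first block and a zero second block. Near $0$, the matrix $\Phi$ is congruent to $\operatorname{diag}(\Phi_{11},S)$ by a bounded matrix, where
$$S:=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}.$$
The map $S$ is $C^{1,\alpha}$, vanishes at $0$, and is positive semidefinite on $\Omega$ near $0$. The distance from $\Phi$ to the semidefinite cone is at most a constant times that of $S$. So we may replace $\Phi$ by $S$.

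Write $\Phi=A+Q$, where $A$ is the derivative of $\Phi$ at $0$. Near $0$,
$$\|Q(p)\|\le C\|p\|^{1+\alpha},\qquad\|Q(p)-Q(p')\|\le C\big(\|p\|+\|p'\|\big)^\alpha\|p-p'\|.\tag{11}$$
Since $\Omega$ is a cone, $A$ is positive semidefinite on $\Omega$, and hence on $\mathcal K\times\mathcal K=\Omega+\Omega$.

Let $\xi$ be a unit vector, and put $\lambda:=\xi^TA(q_w)\xi\ge0$. The constants below do not depend on $\xi$. By (9),
$$\xi^TA(q_0)\xi\le2\lambda+Cw^2 .$$
So the projection $\xi_0$ of $\xi$ onto $\ker A(q_0)$ satisfies $\|\xi-\xi_0\|\le C(\sqrt\lambda+w)$. Because $w^2q_0\in\Omega$,
$$\xi_0^TQ(w^2q_0)\xi_0=\xi_0^T\Phi(w^2q_0)\xi_0\ge0 .$$
Using both estimates in (11), we obtain
$$\xi^TQ(w^2q_w)\xi\ge\xi^TQ(w^2q_0)\xi-Cw^{3+2\alpha}\ge-Cw^{2+2\alpha}(\sqrt\lambda+w).$$
Adding the linear part and minimizing over $\lambda\ge0$ gives
$$\xi^T\Phi(w^2q_w)\xi\ge w^2\lambda-Cw^{2+2\alpha}\sqrt\lambda-Cw^{3+2\alpha}\ge-Cw^{2+4\alpha}-Cw^{3+2\alpha}.$$
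Since $\alpha\ge1/2$, we have $2+4\alpha\ge3+2\alpha$. This proves (a).

(b) As $\Xi$ is a submersion, $d_D\le C\,d_{\mathcal C}\circ\Xi$ near $\Phi(0)$. Also, $d_{\mathcal C}(\cdot)$ is the maximum of $-\langle\xi,\cdot\rangle$ over all $\xi$ in the dual cone of $\mathcal C$ with $\|\xi\|\le1$. It therefore suffices to show that $\psi:=\langle\xi,\Xi\circ\Phi\rangle$ satisfies $\psi(w^2q_w)\ge-Cw^5$, uniformly in such $\xi$.

We have $\psi(0)=0$ and $\psi\ge0$ on $\Omega$ near $0$. Write
$$\psi(p)=A(p)+Q(p)+O(\|p\|^3),$$
with $A$ linear and $Q$ quadratic. The coefficients and the remainder are bounded uniformly in $\xi$. As before, $A\ge0$ on $\mathcal K\times\mathcal K$, and (9) gives $A(q_0)\le2A(q_w)+Cw^2$. From $\psi(wq_0)\ge0$ we get $Q(q_0)\ge-A(q_0)/w-Cw$. Hence
$$Q(q_w)\ge Q(q_0)-Cw\ge-2A(q_w)/w-Cw .$$
For small $w>0$ it follows that
$$\psi(w^2q_w)\ge(w^2-2w^3)A(q_w)-Cw^5\ge-Cw^5 .\qquad\square$$

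*Example 2 (the order of (K)).* Let $z=(x,y)$, $G(z)=x$, $H(z)=y$, and $f(z)=-\langle c_{12},x\circ y\rangle$. The objective vanishes on $\Omega$, so $q_0$ is a nondegenerate global minimizer. At $q_w$ we have $f=-w$ and $\langle x,y\rangle=w^2$. Hence (K) is not calm at $q_0$ of any order above $1/2$.

## 6. Connections between the various reformulations

Theorems 4.2 and 5.1, together with Example 2, answer the question of section 1.

**Theorem 6.1.** *If $\mathcal K$ is polyhedral, then (K) guarantees order 1. If $\mathcal K$ is a nonpolyhedral symmetric cone, the following hold.*

(a) *The largest order guaranteed by (K) is $1/2$.*

(b) *The largest order guaranteed by any $C^{1,1}$ semidefinite description is $4/5$, and (J) attains it.*

(c) *If $\mathcal K$ is a product of second-order cones and $\alpha\in[1/2,1]$, then the largest order guaranteed by any $C^{1,\alpha}$ semidefinite description is $4/(3+2\alpha)$, and $(\mathrm J_\alpha)$ attains it.*

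For simple cones of rank at least 3 and $\alpha<1$, we have not determined whether the bound in Theorem 5.1(a) is attained.

The exponent $4/5$ also governs two standard approximation schemes.

**Corollary 6.2.** *Let $z^*$ be a nondegenerate local minimizer of (P). Let $X$ be the set of points in a sufficiently small closed ball around $z^*$ that satisfy $h=0$, $g\le0$, and $G,H\in\mathcal K$. Then, as $t\downarrow0$ and $\rho\to\infty$,*
$$0\le f(z^*)-\min\{f(z)\mid z\in X,\ \|G(z)\circ H(z)\|\le t\}=O(t^{4/5}),$$
$$0\le f(z^*)-\min_{z\in X}\big\{f(z)+\rho\|G(z)\circ H(z)\|^2\big\}=O(\rho^{-2/3}).$$
*If $\mathcal K$ is not polyhedral, neither exponent can be improved.*

*Proof.* By Theorem 4.2(a), $f\ge f(z^*)-\mu\|G\circ H\|^{4/5}$ on $X$. This gives the first estimate. The second follows because $\max_{t\ge0}(\mu t^{4/5}-\rho t^2)$ is a constant multiple of $\rho^{-2/3}$.

In Example 1, (10) gives $f(z_w)\le-w^4/8$ and $\|G(z_w)\circ H(z_w)\|\le w^5$ for small $w>0$. The choices $w=t^{1/5}$ and $w=(16\rho)^{-1/6}$ show that the two rates are attained. □

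Our last example shows that some condition on $D$ is needed in Theorem 5.1(b).

*Example 3 (a calm description that is not cone reducible).* Let $\Phi(p):=(p,\|p\|^2)$, and let $D$ be the closed convex hull of $\Phi(\Omega)$. For each $a$, the affine function
$$(p,t)\mapsto2\langle a,p\rangle-t-\beta(a)^2$$
is nonpositive on $D$. By (2), it equals $\Delta(a,p)$ at $\Phi(p)$. Hence
$$\Delta(a,p)\le\big(1+4\|a\|^2\big)^{1/2}\,d_D(\Phi(p)).$$
Taking $a=p$ shows that $\Phi^{-1}(D)=\Omega$, and Proposition 4.1 shows that this description guarantees order 1. By Theorem 5.1(b), $D$ is not $C^3$-cone reducible at the origin when $\mathcal K$ is nonpolyhedral.
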